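# The Price of an Unidentifiable Belief: Trading Rounds for Examples in Interactive Teaching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In pedagogical crowdsourcing, a teacher watches a Bayesian student answer questions and then selects examples to remove a fixed fraction of the student's error. The answers show how often the student is wrong on each instance, but they do not identify his belief. We determine the cost of this, up to a constant factor in the exponent. Suppose there are $n$ labeled instances, every labeling is a possible hypothesis, the target has constant prior mass, and each example is used at most once. A teacher who gives $N$ lessons, and observes the exact answer probabilities before each, needs in the worst case $n^{\Theta(1/\sqrt N)}$ times as many examples as an optimal lesson for the usual surrogate objective. This holds for $N$ up to a small constant times $(\ln n/\ln\ln n)^2$, and that order of lessons is necessary and sufficient for polylogarithmic overhead. For one lesson the overhead is $\Theta(\sqrt n)$. If the teacher instead observes the exact joint error probabilities of pairs of instances, the overhead falls to $O(Nn^{1/N})$.

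## KEYWORDS

Machine teaching; Crowdsourcing; Identifiability; Limited adaptivity; Lower bounds

## 1 INTRODUCTION

Crowd workers who lack domain knowledge can be trained with labeled examples. When a worker's prior is known, greedy submodular optimization finds a nearly smallest lesson [13]. Yang, Xue and Gomes [14] proposed a pedagogical game that drops this assumption. Their teacher alternates between observing answers and giving lessons, and each lesson aims to remove a fraction $\gamma$ of the student's error. They point out that the answers may leave the belief unidentifiable, and they give a greedy rule for that case. Their bound on the lesson size is the surrogate optimum times a factor with no explicit dependence on the number of instances.

The proof of that bound treats a single known belief. A teacher who has only the answers faces two further difficulties:

- **Relevance.** An example is valuable if the hypotheses it refutes also make many other mistakes. The error probability on that example does not show this.
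- **Redundancy.** Many valuable examples may refute the same hypotheses. The answers show this only after some of them have been taught.

Each difficulty can be overcome by teaching and observing again. How many rounds does it take to overcome both?

Earlier work on teaching with incomplete knowledge does not answer this question. Devidze et al. [7] show that a multiplicatively accurate estimate of the prior suffices, but the answers need not provide one. Dasgupta et al. [6] and Cicalese et al. [5] approximate an optimal teaching set for a black-box learner. Their teachers see the predictions of one hypothesis at a time, whereas here the teacher sees only an average over hypotheses. The closest tight round tradeoffs we know are for stochastic submodular cover [1, 10]. With independent items and target value $Q$, the overhead of $N$ rounds is roughly $Q^{1/N}$, so $O(\log Q/\log\log Q)$ rounds give polylogarithmic overhead [1].

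We show that in the pedagogical game the two difficulties multiply. Let $\Pi(n,N)$ be the best worst-case ratio between the number of examples used in $N$ lessons and the surrogate optimum for the student's actual belief. The precise setting, with unrestricted hypotheses and constant prior mass on the target, is given in Section 2. For large $n$ and $N\le c(\ln n/\ln\ln n)^2$, we prove

$$n^{\gamma/(300\sqrt N)}\;\le\;\Pi(n,N)\;\le\;n^{9/\sqrt N}.$$

**The lower bound is our main result.** It holds for randomized teachers with unlimited computation and unlimited answers, on students whom an informed teacher could teach with $O(N)$ examples. **The upper bound is a polynomial-time teacher** who uses exact answer probabilities. We also settle the one-lesson case and show that pairwise observations improve the exponent to $1/N$. To our knowledge, no tradeoff between rounds and examples was known for this game.

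Several ingredients are borrowed. The upper bound uses the sample-and-prune method of Kumar et al. [12]. Hidden paths in trees are a standard source of round lower bounds [1, 3, 10], and masking a coverage function appears in [2]. Our masks put Laplace-type noise on the nodes of a tree, as in differential privacy [4, 8, 9], and are indexed by Kautz–Singleton codes [11]. The new step is to make the student's own belief generate this noise, so that a lesson informs the teacher about only one scale of error probabilities.

## 2 MODEL OF TEACHING WITH LIMITED ROUNDS

**Table 1: Main notation**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $\mathcal G$, $n$ | Ground truth set, its size | $\rho$ | Initial belief |
| $S$ | Examples shown so far | $Z(S)$ | Partition function |
| $P_x(S)$ | Error probability on $x$ | $W(S)$ | Surrogate error |
| $\lambda$, $\kappa$ | $e^{-\alpha}$, $1-\lambda$ | $\gamma$ | Improvement ratio |
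| $N$ | Number of lessons | $\beta$ | Lower bound on $\rho(h^*)$ |

### 2.1 Instances, Beliefs and Answers

Identify a hypothesis with the set $h\subseteq\mathcal G$ of instances it labels incorrectly, so that the target is $h^*=\emptyset$. A belief $\rho$ is a distribution on $2^{\mathcal G}$.

Under the noise-tolerant likelihood of [14] with learnability $\alpha$, an example multiplies the weight of an inconsistent hypothesis by $\lambda=e^{-\alpha}$ relative to a consistent one. We allow $\alpha\in(0,\infty]$, put $\kappa=1-\lambda$, and use $0^0=1$. After the examples $S$ are shown, the weights are $\rho_S(h)=\rho(h)\lambda^{|h\cap S|}$. Define

$$Z(S)=\sum_h\rho_S(h),\qquad p_x(S)=\sum_{h\ni x}\rho_S(h),\qquad p_{xy}(S)=\sum_{h\ni x,y}\rho_S(h),$$

$$W(S)=\sum_xp_x(S)=\sum_h|h|\rho_S(h),\qquad W_x(S)=\sum_yp_{xy}(S),\qquad W_0=W(\emptyset).$$

We use the same notation for unnormalized measures. All these functions are nonincreasing in $S$. Showing a new example $x$ lowers $Z$, $p_y$ and $W$ by $\kappa p_x(S)$, $\kappa p_{xy}(S)$ and $\kappa W_x(S)$, respectively. Adding the elements of any set $T$ to $S$ one at a time therefore gives

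$$W(S)\le W(T)+\sum_{x\in T\setminus S}\kappa W_x(S).\tag{1}$$

The student draws a fresh hypothesis from his posterior for each question. He errs on $x$ with probability $P_x(S)=p_x(S)/Z(S)$, and his overall error is $\mathrm{err}(S)=W(S)/(nZ(S))$.

### 2.2 Formal Definition of the Price

Fix $\alpha$ and $\beta,\gamma,\xi\in(0,1)$, all known to the teacher. Implied constants may depend on them.

*Definition 2.1 (Teacher).* An $N$-lesson teacher starts with $S_0=\emptyset$. For $t=1,\dots,N$, she observes the vector $(P_x(S_{t-1}))_{x\in\mathcal G}$ and chooses a lesson $a_t\subseteq\mathcal G\setminus S_{t-1}$, possibly at random. Then $S_t=S_{t-1}\cup a_t$. She *reaches the target* if $\mathrm{err}(S_N)\le(1-\gamma)\,\mathrm{err}(\emptyset)$.

This teacher can simulate any number of sampled answers, so our lower bounds also hold when she sees finitely many. She also has $N$ lessons for a target that [14] sets for one.

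*Definition 2.2 (Price of Unidentifiability).* Let $\theta=\beta(1-\xi)(1-\gamma)$ and

$$\mathrm{OPT}(\rho)=\min\{|T|:W(T)\le\theta W_0\}.$$

The price $\Pi(n,N)$ is the infimum of all $r$ with the following property. For every integer $m\ge1$, some $N$-lesson teacher never shows more than $rm$ examples, and reaches the target with probability at least $2/3$ whenever $\rho(h^*)\ge\beta$ and $\mathrm{OPT}(\rho)\le m$.

This is the benchmark of [14, Theorem 3.9] for the student's actual belief, under two conventions taken from [7]. A consistent hypothesis has likelihood one, and each example enters the posterior once. Both conventions are immaterial when $\alpha=\infty$.

Put $\delta=\beta\xi(1-\gamma)$. Since $\beta\le Z(S)\le1$, a teacher facing $\mathrm{OPT}(\rho)\le m$ reaches the target if

$$W(S)\le\min_{|T|\le m}W(T)+\delta W_0.\tag{2}$$

In particular, showing all of $\mathcal G$ suffices. We assume $W_0>0$, as otherwise there is nothing to teach.

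## 3 ON WHAT THE TEACHER CAN INFER

The teacher keeps a set of candidate examples and shrinks it in $L$ phases. In each phase she shows a few random candidates. She then spends $L$ lessons estimating which of the others are still valuable.

Define the potential $\Phi(S)=Z(S)+W(S)/W_0$, so that $\Phi(\emptyset)=2$. The *gain* of $x$ is $G_x(S)=\Phi(S)-\Phi(S\cup\{x\})$. It equals $\kappa(p_x(S)+W_x(S)/W_0)$ for $x\notin S$, and it is nonincreasing in $S$.

### 3.1 Gain Estimation

Given integers $L,m\ge1$ and $n\ge2$, set

$$\varepsilon=\frac{\delta}{8m},\quad K=n^{2/L},\quad\Lambda=\ln(4n^2L^2),\quad R=\frac{K\Lambda L}{\beta\varepsilon},\quad k=\Big\lceil\frac{6K}{\beta^2\varepsilon}\Big\rceil.$$

If $\varepsilon<1/n$, the teacher shows all $n<1/\varepsilon$ examples. Otherwise she uses her first observation, which gives every $p_y(\emptyset)$, to form the *scales*

$$X_j=\{y:K^{-j}<p_y(\emptyset)/W_0\le K^{1-j}\},\qquad j=1,\dots,L.$$

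We have $|X_j|\le K^j$. The set $X_0$ of remaining instances satisfies $\sum_{y\in X_0}p_y(\emptyset)\le W_0/n\le\varepsilon W_0$. Put $r_j=\min\{1,R/K^j\}$.

**Algorithm 1: Probe and Prune**

1. Show every $x$ with $p_x(\emptyset)\ge\varepsilon W_0$. Set $A=\mathcal G$.
2. Repeat the following phase $L$ times, stopping if $A$ is empty.
   - **(a)** Draw $k$ independent uniform elements of $A$ and show those not yet shown. Call the resulting set of all shown examples $S^-$.
   - **(b)** For $j=1,\dots,L$, give a lesson $Y$ that contains each unshown $y\in X_j$ independently with probability $r_j$. If it changes the shown set from $S$ to $S'$, record for all $x$
   $$D^j_x=P_x(S)-P_x(S')+\kappa P_x(S')\sum_{y\in Y}P_y(S).$$
   - **(c)** Call the current shown set $S^+$, and let $\hat G_x=\sum_jD_x^j/(r_jW_0)$. Keep $x$ in $A$ if and only if $x\notin S^+$ and $\hat G_x\ge2\varepsilon$.

We need a standard martingale bound.

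**Lemma 3.1.** *Let $V$ be the sum of a finite adapted sequence of variables in $[0,B]$, and let $M$ be the sum of their conditional means. Each of $V\le2M+B\Lambda$ and $V\ge M/2-B\Lambda$ fails with probability at most $e^{-\Lambda}$.*

*Proof.* On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. By successive conditioning, $e^{(V-2M)/B}$ and $e^{(M/2-V)/B}$ have mean at most one. Apply Markov's inequality. □

**Lemma 3.2.** *Suppose $\rho(h^*)\ge\beta$, and condition on everything before step (b) of a phase. With probability at least $1-1/(nL)$, each lesson in that step has size at most $2R+\Lambda$, and every $x\notin S^+$ satisfies*

$$\frac{\kappa W_x(S^+)}{2W_0}-2\varepsilon\;\le\;\hat G_x\;\le\;\frac{3}{\beta^2}G_x(S^-)+\varepsilon.$$

*Proof.* Consider the lesson for scale $j$, and let $\Delta_x=p_x(S)-p_x(S')$. Toss the coins for $y\in X_j\setminus S$ one at a time. Then $\Delta_x$ is a sum of decrements, each at most $p_y(\emptyset)\le B:=K^{1-j}W_0$. The decrement for $y$ has conditional mean between $r_j\kappa p_{xy}(S^+)$ and $r_j\kappa p_{xy}(S^-)$.

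If $r_j<1$, then $B\Lambda/(r_jW_0)=\beta\varepsilon/L$. If $r_j=1$, there is no randomness. In both cases Lemma 3.1 gives, for all $x$,

$$\frac{\kappa}{2W_0}\sum_{y\in X_j\setminus S^+}p_{xy}(S^+)-\frac{\beta\varepsilon}L\;\le\;\frac{\Delta_x}{r_jW_0}\;\le\;\frac{2\kappa}{W_0}\sum_{y\in X_j}p_{xy}(S^-)+\frac{\beta\varepsilon}L,$$

as well as

$$\frac{\sum_{y\in Y}p_y(\emptyset)}{r_jW_0}\le\frac2{W_0}\sum_{y\in X_j}p_y(\emptyset)+\frac{\beta\varepsilon}L,\qquad |Y|\le2R+\Lambda.$$

The total failure probability over all $j$ is at most $L(2n+2)e^{-\Lambda}\le1/(nL)$.

Next we account for normalization. We have

$$P_x(S)-P_x(S')=\frac{\Delta_x}{Z(S)}-P_x(S')\frac{Z(S)-Z(S')}{Z(S)},\qquad 0\le\frac{Z(S)-Z(S')}{Z(S)}\le\kappa\sum_{y\in Y}P_y(S).$$

Since $\beta\le Z\le1$, it follows that

$$\Delta_x\le D_x^j\le\frac{\Delta_x}\beta+\frac{\kappa p_x(S^-)}{\beta^2}\sum_{y\in Y}p_y(\emptyset).$$

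Summing the upper bounds over $j$ gives

$$\hat G_x\le\frac{2\kappa W_x(S^-)}{\beta W_0}+\varepsilon+\frac{3\kappa p_x(S^-)}{\beta^2}\le\frac3{\beta^2}G_x(S^-)+\varepsilon.$$

The sum of the lower bounds omits only the terms of $W_x(S^+)$ with $y\in X_0\cup S^+$. Those with $y\in X_0$ total at most $\varepsilon W_0$. For the others, use $\kappa i\lambda^i\le\kappa(1+\dots+\lambda^{i-1})\le1$ to get

$$\kappa\sum_{y\in S^+}p_{xy}(S^+)=\sum_{h\ni x}\rho(h)\,\kappa\,|h\cap S^+|\,\lambda^{|h\cap S^+|}\le p_x(\emptyset)<\varepsilon W_0.$$

The last inequality holds because $x$ was not shown in step 1. Hence $\hat G_x\ge\kappa W_x(S^+)/(2W_0)-\varepsilon-\beta\varepsilon$. □

### 3.2 Near-Optimal Teaching

The next lemma is a form of the sample-and-prune principle [12].

**Lemma 3.3.** *Let $S'$ be obtained from $S$ by adding $k$ independent uniform elements of $A$. For every $s>0$, the expected number of $x\in A$ with $G_x(S')\ge s$ is at most $2|A|/(ks)$.*

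*Proof.* Gains only decrease, so each draw lowers $\Phi$ in expectation by at least $\mathbb E\sum_{x\in A}G_x(S')/|A|$. The total decrease is at most 2. Thus $\mathbb E\sum_{x\in A}G_x(S')\le2|A|/k$. □

**Theorem 3.4.** *Suppose $\rho(h^*)\ge\beta$. Algorithm 1 gives at most $L^2+L+1$ lessons. With probability at least $1-2/n$, it achieves (2) and shows $O(m\,n^{2/L}L^3\ln(nL))$ examples.*

*Proof.* Let $E_i$ be the event that the conclusion of Lemma 3.2 holds in the first $i$ phases, and let $A_i$ be the candidate set after phase $i$. On $E_i$, each $x\in A_i$ has $G_x(S^-)\ge\beta^2\varepsilon/3$ in that phase. Lemma 3.3 gives

$$\mathbb E\big[|A_i|\mathbb 1_{E_i}\big]\le K^{-1}\,\mathbb E\big[|A_{i-1}|\mathbb 1_{E_{i-1}}\big].$$

Since $K^L=n^2$, with probability at least $1-2/n$ the event $E_L$ holds and $A_L$ is empty.

In that case every unshown $x$ was discarded with $\hat G_x<2\varepsilon$. By Lemma 3.2 and monotonicity, it satisfies $\kappa W_x(S)\le8\varepsilon W_0=\delta W_0/m$ at the end. Now (1) implies (2). The number of examples is at most $1/\varepsilon+Lk+L^2(2R+\Lambda)$. □

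The teacher can stop before exceeding this number, so it serves as a hard budget.

## 4 ON WHAT THE STUDENT'S ANSWERS CAN HIDE

We now show that the two nested loops of Algorithm 1 cannot be merged. The hard belief hides a path in each of $L$ trees, and the teacher must descend a constant fraction of their total length. Each step in tree $j$ requires a lesson that probes scale $j$. Such a lesson also triggers noise that conceals all finer scales.

### 4.1 A Family of Hard Beliefs

Let $c_0\ge1$ be an integer with $\lambda^{c_0}\le\theta/2$. Let $L=\lceil4\sqrt N/\gamma\rceil$, let $q\ge\max\{q_0,L^{12}\}$ be prime, and let $n\ge q^{12L}$. Here $q_0$ is a sufficiently large constant depending only on $\alpha,\beta,\gamma,\xi$. In particular, $N\le L^2\le q^{1/6}$.

**Instances.** There are two kinds, together with padding that brings the total to $n$.

- *Leaves.* Take $L$ complete $q$-ary trees of depth $L$. Each leaf is an instance. Write $C(v)$ for the set of leaves below a node $v$. Nodes at depths $1,\dots,L-1$ are called *inner*.
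- *Probes.* For each scale $j=1,\dots,L$, take one new instance for every polynomial over $\mathbb F_q$ of degree at most $d_j=3L+8j$. The *groups* of scale $j$ are the $q^2$ sets $\{f:f(a)=a'\}$ with $a,a'\in\mathbb F_q$. Each group has $w_j=q^{d_j}$ probes, and each probe lies in $q$ groups.

There are at most $Lq^L+Lq^{11L+1}\le n$ leaves and probes. Two probes of the same scale share at most $11L$ groups, and $11L\sqrt q<q$. This gives the cover-free property of [11]:

$(\ast)$ If $|S|\le\sqrt q$, every probe in $S$ lies in a group containing no other element of $S$.

**Hidden paths.** In each tree $j$, independently choose a uniform path $v_{j,0},\dots,v_{j,L-1}$ starting at the root. It partitions the leaves into $L$ *shells*:

$$D_{j,\ell}=C(v_{j,\ell})\setminus C(v_{j,\ell+1})\quad(0\le\ell\le L-2),\qquad D_{j,L-1}=C(v_{j,L-1}).$$

Every shell has at least $q$ leaves.

**Noise.** A *small trigger* is the empty set or a set consisting of one leaf. A *trigger* is a small trigger or a group. For every trigger $g$ and inner node $v$ with $g\cap C(v)=\emptyset$, draw $U_{g,v}\in[0,1]$ with density proportional to $e^{-q|s-1/2|}$. These variables are independent of each other and of the paths.

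**The belief.** Put $\nu_0=q^{-3L-2}$ and $\nu_i=1/(q^4w_i)$ for $1\le i\le L$. The belief $\rho$ is the normalization of the measure $\mu$ obtained by adding four parts.

1. *Core.* For each shell $D_{j,\ell}$ and each group $g$ of scale $j$, put mass $1/(q^2w_j)$ on $D_{j,\ell}\cup g$.
2. *Small masks.* For each small trigger $g$ and inner node $v$ with $g\cap C(v)=\emptyset$, put mass $\nu_0U_{g,v}$ on $g\cup C(v)$ and mass $\nu_0(1-U_{g,v})$ on $g$.
3. *Group masks.* For each group $g$, of scale $i$ say, each tree $j$, and each depth $1\le\ell\le L-1$, add $\nu_i$ times the law of the following random set. Start from $g$, and for each depth-$\ell$ node $v$ of tree $j$, independently add $C(v)$ with probability $U_{g,v}/q$.
4. *Background.* Put mass 1 on $\emptyset$, and spread mass $1/(qn)$ uniformly over $2^{\mathcal G}$.

Only the core depends on the paths. In the rest of this section, $Z$, $p_x$ and $W$ refer to $\mu$. Normalization changes neither $P_x(S)$ nor $W(S)/W_0$.

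**Lemma 4.1.** *For all paths and all noise values, $L^2\le W_0\le L^2+4/q$, $\rho(h^*)\ge1-1/q$, and $\mathrm{OPT}(\rho)\le c_0L^2$.*

*Proof.* The core hypotheses of shell $D_{j,\ell}$ contribute $1+|D_{j,\ell}|/w_j$ to $W_0$. The whole core therefore contributes between $L^2$ and $L^2+1/q$.

There are at most $q^{L+1}$ small triggers and $q^L$ inner nodes, and each small-mask hypothesis has size at most $q^L$. The small masks thus contribute at most $q^{3L+1}\nu_0=1/q$. The group masks contribute at most $\sum_iq^2L^2\nu_i\cdot2w_i=2L^3/q^2\le1/q$. The background contributes at most $1/q$.

Apart from the unit mass on $\emptyset$, each of the four parts has total mass at most $q^{-2}$. Hence $\rho(h^*)\ge1-1/q$. Finally, if $T$ consists of $c_0$ leaves from each shell, then $W(T)\le\lambda^{c_0}W_0+3/q\le\theta W_0$. □

### 4.2 Masking: One Scale per Lesson

*Definition 4.2 (Shortcut).* A lesson has *type* 0 if it contains a leaf. Otherwise its type is the smallest scale of a probe in it, or $\infty$ if it has no probe. For $1\le\ell\le L-1$, a *shortcut at* $(j,\ell)$ occurs if some lesson meets $C(v_{j,\ell})$, and no lesson of type $j$ lies between the first lesson meeting $C(v_{j,\ell-1})$ and the first lesson meeting $C(v_{j,\ell})$. These two first lessons may coincide.

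We show that shortcuts are unlikely. Fix $(j,\ell)$, and write $v=v_{j,\ell-1}$ and $u=v_{j,\ell}$. Let $z=(U_{g,u})_g$ be the vector of noise variables at $u$.

Define a comparison measure $\mu'$ in the same way as $\mu$, except that in the core we replace $D_{j,\ell-1}$ by $C(v)$, and $D_{j,\ell'}$ by $\emptyset$ for all $\ell'\ge\ell$. Then $\mu'$ does not depend on how the path continues below $v$. The next lemma says that a small change of $z$ conceals the difference between $\mu$ and $\mu'$ exactly.

**Lemma 4.3.** *Fix the paths and all noise variables outside $z$. Let $a_1,\dots,a_\tau$, with $\tau\le N$, be disjoint lessons with at most $\sqrt q$ examples in total. Suppose they contain a shortcut at $(j,\ell)$, and $a_\tau$ is the first lesson meeting $C(u)$.*

*Then there is a vector $\zeta$, not depending on $z$, with $\|\zeta\|_1\le1/q$ and the following property. Whenever $z$ and $z+\zeta$ have entries in $[0,1]$, the measure $\mu$ with noise $z$ and the measure $\mu'$ with noise $z+\zeta$ have the same $Z(S_t)$ and $p_x(S_t)$, for all $x$ and all $0\le t<\tau$.*

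*Proof.* Let $S$ be one of $S_0,\dots,S_{\tau-1}$. Since $S\cap C(u)=\emptyset$, adding or removing elements of $C(u)$ does not change the factor $\lambda^{|h\cap S|}$ of a hypothesis $h$. Changing $z$, or passing from $\mu$ to $\mu'$, only moves mass between hypotheses that agree outside $C(u)$. It therefore changes neither $Z(S)$ nor $p_x(S)$ for $x\notin C(u)$.

Now let $x\in C(u)$, and put

$$b(S)=\frac1{q^2w_j}\sum_{g\text{ of scale }j}\lambda^{|g\cap S|}.$$

Under $\mu$, the leaf $x$ lies in exactly one shell, which $S$ misses, so the core contributes $b(S)$ to $p_x(S)$. Under $\mu'$ it contributes $b(S)\lambda^{|C(v)\cap S|}$. The difference is

$$s(S)=b(S)\big(1-\lambda^{|C(v)\cap S|}\big)\in[0,1/w_j].$$

Under both measures, the part of $p_x(S)$ that depends on $z$ is $\sum_gc_g(S)z_g$, where

$$c_g(S)=\begin{cases}\nu_0\,\lambda^{|g\cap S|}&\text{if $g$ is a small trigger},\\[2pt](\nu_i/q)\,\lambda^{|g\cap S|}\,\varphi_g(S)&\text{if $g$ is a group of scale }i.\end{cases}$$

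Here $\varphi_g(S)=\mathbb E\,\lambda^{|Q\cap S|}$, where $Q$ is the random set of leaves added in the group mask $(g,j,\ell)$. This factor does not depend on $z$, and it depends on $S$ only through the leaves in $S$. Also $1\ge\varphi_g(S)\ge1-|S|/q\ge1/2$.

Neither $s$ nor $c_g$ depends on $x\in C(u)$. So it suffices to solve

$$\sum_gc_g(S_t)\,\zeta_g=s(S_t)\qquad(0\le t<\tau).\tag{3}$$

We do this in three steps. Coordinates of $\zeta$ that are not mentioned are zero.

*Step 1: lessons without leaves.* For each $t<\tau$ whose lesson has a type $i$ with $1\le i<j$, pick a probe of scale $i$ in $a_t$. By $(\ast)$, it lies in a group $g_t$ containing no other element of $S_\tau$. These groups are distinct. Across lesson $t$, the coefficient $c_{g_t}$ falls by at least $\kappa\nu_i/(2q)$. Across every other lesson without leaves, it is unchanged. Set

$$\zeta_{g_t}=\frac{s(S_t)-s(S_{t-1})}{c_{g_t}(S_t)-c_{g_t}(S_{t-1})}.$$

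Since $w_j\ge q^8w_i$, we have $|\zeta_{g_t}|\le2q^5w_i/(\kappa w_j)\le q^{-2}$.

Let $e(S)=s(S)-\sum_tc_{g_t}(S)\zeta_{g_t}$ be the residual. It is unchanged across each lesson $t<\tau$ of nonzero type:

- For types $1,\dots,j-1$, this follows from the choice of $\zeta_{g_t}$.
- For type $j$, the definition of a shortcut implies $S_t\cap C(v)=\emptyset$. Hence $s(S_t)=s(S_{t-1})=0$, and the chosen coefficients do not change.
- For larger types, the lesson contains no leaf and no probe of scale $j$. Hence neither $s$ nor the chosen coefficients change.

Moreover, $|e(S_t)|\le1/w_1+N\nu_1q^{-3}\le2/w_1$.

*Step 2: lessons with leaves.* For each $t<\tau$ of type 0, pick a leaf $x_t\in a_t$. It lies outside $C(u)$, so $\{x_t\}$ indexes a coordinate of $z$. Its coefficient falls by $\kappa\nu_0$ across lesson $t$ and changes at no other time. Set

$$\zeta_{\{x_t\}}=-\frac{e(S_t)-e(S_{t-1})}{\kappa\nu_0}.$$

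Since $w_1\nu_0=q^6$, this has absolute value at most $4/(\kappa q^6)\le q^{-5}$. The new residual $e(S)-\sum_tc_{\{x_t\}}(S)\zeta_{\{x_t\}}$ takes a single value $e'$ on $S_0,\dots,S_{\tau-1}$, and $|e'|\le2/w_1+N\nu_0q^{-5}$.

*Step 3: the initial observation.* The empty trigger has constant coefficient $\nu_0$. Set $\zeta_\emptyset=e'/\nu_0$, so that $|\zeta_\emptyset|\le2q^{-6}+Nq^{-5}\le q^{-2}$.

Now (3) holds. At most $\tau\le q$ coordinates of $\zeta$ are nonzero, and each has absolute value at most $q^{-2}$. □

**Lemma 4.4.** *A deterministic $N$-lesson teacher who never shows more than $\sqrt q$ examples makes a shortcut at $(j,\ell)$ with probability at most $4/\sqrt q$.*

*Proof.* Call $z$ *central* if all its entries lie in $[1/4,3/4]$. It has at most $q^{L+2}$ entries, and each lies outside this interval with probability at most $e^{-q/4}$. So $z$ is central except with probability $q^{L+2}e^{-q/4}\le1/q$.

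Condition on the paths and on the noise outside $z$. Let $H$ be a sequence of lessons as in Lemma 4.3, with its vector $\zeta$. Suppose that $z$ is central and the run on $\mu$ begins with $H$. By induction on $t$, the run on $\mu'$ with noise $z+\zeta$ has the same first $\tau$ observations, so it also begins with $H$. The density at $z$ is at most $\exp(q\|\zeta\|_1)\le3$ times the density at $z+\zeta$. Changing variables,

$$\Pr[z\text{ is central and the run on }\mu\text{ begins with }H]\le3\Pr[\text{the run on }\mu'\text{ begins with }H].$$

Each such $H$ ends at its first lesson meeting $C(u)$, so different sequences give disjoint events. Sum over $H$ and remove the conditioning to get

$$\Pr[\text{shortcut at }(j,\ell)]\le1/q+3\Pr[\text{the run on }\mu'\text{ meets }C(u)].$$

Finally, condition instead on all the noise variables, on the other trees' paths, and on $v$. This fixes the run on $\mu'$, while $u$ is uniform among the $q$ children of $v$. The run meets the leaf sets of at most $\sqrt q$ children. The last probability is therefore at most $1/\sqrt q$. □

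### 4.3 The Tradeoff

**Theorem 4.5.** *Let $L,q,n$ be as in Section 4.1. Every belief in the family has full support, $\rho(h^*)\ge1-1/q$, and $\mathrm{OPT}(\rho)\le c_0L^2=O(N)$. On a random belief from the family, any $N$-lesson teacher who never shows more than $\sqrt q$ examples reaches the target with probability at most $4q^{-1/3}$.*

*Proof.* The background gives full support, and Lemma 4.1 gives the other two properties. By fixing her coins, we may assume the teacher is deterministic. By Lemma 4.4, some shortcut occurs with probability at most $4L^2/\sqrt q\le4q^{-1/3}$. Suppose none does.

Let $N_j$ be the number of lessons of type $j$. Meeting $C(v_{j,\ell})$ then requires $N_j\ge\ell$, so the teacher meets at most $N_j+1$ shells of tree $j$. In total she meets at most $L+N\le\gamma L^2/2$ shells. She also meets at most $q^{3/2}$ of the $q^2$ groups at each scale. Each core hypothesis formed from an untouched shell and an untouched group contributes at least $q^{-2}$ to $W(S_N)$. Since $Z(S_N)\le Z(\emptyset)$,

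$$\frac{\mathrm{err}(S_N)}{\mathrm{err}(\emptyset)}\ge\frac{W(S_N)}{W_0}\ge\frac{(1-\gamma/2)(1-q^{-1/2})}{1+4/q}>1-\gamma.\qquad\square$$

**Theorem 4.6.** *Fix $\alpha\in(0,\infty]$ and $\beta,\gamma,\xi\in(0,1)$. There is $c\in(0,1]$ such that, for all large $n$ and all $1\le N\le c(\ln n/\ln\ln n)^2$,*

$$n^{\gamma/(300\sqrt N)}\le\Pi(n,N)\le n^{9/\sqrt N}.$$

*Moreover, for every fixed $a\ge10$, the least $N$ with $\Pi(n,N)\le(\ln n)^a$ is $\Theta((\ln n/\ln\ln n)^2)$.*

*Proof.* For the lower bound, note that $L=\lceil4\sqrt N/\gamma\rceil\le5\sqrt N/\gamma$. By Bertrand's postulate, choose a prime $q$ between $n^{1/(12L)}/2$ and $n^{1/(12L)}$. If $c$ is small and $n$ is large, then $q\ge(\ln n)^{12}\ge\max\{q_0,L^{12}\}$. Also $1-1/q\ge\beta$ and $q^{1/4}c_0L^2\le\sqrt q$. Theorem 4.5, with $m=c_0L^2$, gives

$$\Pi(n,N)\ge q^{1/4}\ge n^{1/(60L)}\ge n^{\gamma/(300\sqrt N)}.$$

We prove the upper bound for all $N\le(\ln n/\ln\ln n)^2$. If $N<16$, show every example. Otherwise apply Theorem 3.4 with $L=\lfloor\sqrt N\rfloor-1\ge\sqrt N/2$. The overhead is $O(n^{4/\sqrt N}\ln^4n)$. This is at most $n^{9/\sqrt N}$ for large $n$, because $\ln n\le n^{1/\sqrt N}$.

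The last claim follows from the lower bound, together with the upper bound at $N=\lfloor(\ln n/\ln\ln n)^2\rfloor$. □

The hard students have a small initial error, and this is unavoidable. Fix $s\in(0,1)$, and show each example independently with probability $\ln(1/s)/(\kappa sW_0)$, where $W_0$ is computed from the normalized belief. Hypotheses of size at most $sW_0$ contribute at most $sW_0$ to $W$. Larger ones keep at most a fraction $s$ of their weight in expectation. So $\mathbb E\,W(S)\le2sW_0$, at an expected cost of $O(1/\mathrm{err}(\emptyset))$ examples. If the stated probability exceeds one, showing everything has this cost. Relative teaching targets can therefore be expensive only for workers who are already accurate.

## 5 TWO CASES FOR COMPARISON

### 5.1 A Single Lesson

For one lesson, a much simpler example gives the exact order.

**Proposition 5.1.** $\Pi(n,1)=\Theta(\sqrt n)$. *The lower bound holds even for a known class of $O(n)$ hypotheses.*

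*Proof.* For the lower bound, take $M$ *packs* of $c_0$ instances and $M$ *blocks* of $w=\lceil4Mc_0/\gamma\rceil$ instances, all disjoint, with $M=\Theta(\sqrt n)$. Choose one pack uniformly as the hidden pack. Put mass $1/M$ on its union with each block, mass 1 on the union of the other packs, and mass $2\beta/(1-\beta)$ on $\emptyset$. After normalization, $\rho(h^*)=\beta$. Over all choices of the hidden pack, $M^2+M+1$ hypotheses occur.

Before normalization, $p_x(\emptyset)$ equals 1 on packs and $1/M$ on blocks. So the observation does not depend on the hidden pack. Showing that pack and one other multiplies $W$ by $\lambda^{c_0}$, whence $\mathrm{OPT}\le2c_0$. A lesson of size at most $\gamma M/4$ misses the hidden pack with probability at least $3/4$. In that case $W(S)\ge w(1-\gamma/4)$, whereas $W_0=w+Mc_0\le w(1+\gamma/4)$. The ratio exceeds $1-\gamma$, so the target is missed.

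For the upper bound, let $s=\sqrt{n/m}$. Show the at most $2ms/\delta$ instances with $p_x(\emptyset)\ge\delta W_0/(2ms)$. Also show each instance independently with probability $r=\min\{1,\ln(12/\delta)/(\kappa s)\}$. If $r=1$, everything is shown and $n=O(\sqrt{nm})$.

Otherwise, hypotheses of size above $s$ contribute at most $e^{-\kappa rs}W_0=\delta W_0/12$ to $W(S)$ in expectation. By Markov's inequality, with probability at least $2/3$ they contribute at most $\delta W_0/2$ and the sample has size at most $6rn$. Now apply (1) to the restriction of $\rho$ to hypotheses of size at most $s$, for which $W_x\le sp_x$. Their contribution is at most $W(T)+\delta W_0/2$ whenever $|T|\le m$. Thus (2) holds with $O(\sqrt{nm})\le O(m\sqrt n)$ examples. □

This limits what [14, Theorem 3.9] can guarantee for an unidentifiable belief. If the optimum refers to the student's actual belief, as in Definition 2.2, no teacher achieves a factor independent of $n$. If it refers to the smallest lesson that works for all observationally equivalent beliefs, that optimum can itself be $\Omega(\sqrt n)$ times what the student needs.

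### 5.2 Two Answers per Hypothesis

Suppose the student can be made to answer two questions with the same hypothesis. The answer probabilities then determine $P_{xy}(S)=p_{xy}(S)/Z(S)$, and sample-and-prune [12] applies without any probing.

**Proposition 5.2.** *If the teacher observes every $P_{xy}(S)$ exactly, the price is $O(Nn^{1/N})$.*

*Proof.* For $x\notin S$ she can compute $G_x(S)/Z(S)=\kappa\big(P_x(S)+\sum_yP_{xy}(S)/W_0\big)$. Put $\varepsilon=\delta/m$, $K=(3n)^{1/N}$ and $A=\mathcal G$. In each lesson she shows $\lceil2K/(\beta\varepsilon)\rceil$ uniform draws from $A$, and then keeps the candidates with $G_x(S)/Z(S)\ge\varepsilon$.

Kept candidates have gain at least $\beta\varepsilon$. By Lemma 3.3, $\mathbb E|A|\le n/K^N=1/3$ after $N$ lessons, so $A$ is empty with probability at least $2/3$. Discarded candidates have gain below $\varepsilon$, so (1) then gives (2). □

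With pairwise observations, $O(\ln n/\ln\ln n)$ lessons thus suffice for polylogarithmic overhead. With single answers, the required number is of the order of the square of this.

## 6 CONCLUSION & FUTURE WORK

We have measured the cost of the unidentifiability noted by Yang, Xue and Gomes. With unrestricted hypotheses and constant prior mass on the target, one lesson costs a factor $\Theta(\sqrt n)$ over the surrogate optimum. With $N$ lessons the factor is $n^{\Theta(1/\sqrt N)}$ until it becomes polylogarithmic. Collecting more independent answers cannot beat these lower bounds.

Three questions remain open. The constants in the exponent are far apart. The multi-lesson lower bound uses exponentially many hypotheses and forbids repeated examples, and the tradeoff may change for small known classes or with repetition. Finally, our upper bounds use exact answer probabilities, and we have not determined how many sampled answers they require.

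## REFERENCES

[1] A. Agarwal, S. Assadi, and S. Khanna. 2019. Stochastic Submodular Cover with Limited Adaptivity. In *SODA*. arXiv:1810.13351.

[2] E. Balkanski, A. Rubinstein, and Y. Singer. 2017. The Limitations of Optimization from Samples. In *STOC*. arXiv:1512.06238.

[3] A. Chakrabarti and A. Wirth. 2016. Incidence Geometries and the Pass Complexity of Semi-Streaming Set Cover. In *SODA*. arXiv:1507.04645.

[4] T.-H. H. Chan, E. Shi, and D. Song. 2011. Private and Continual Release of Statistics. *ACM Transactions on Information and System Security* 14, 3.

[5] F. Cicalese, S. Filho, E. Laber, and M. Molinaro. 2020. Teaching with Limited Information on the Learner's Behaviour. In *ICML*, 2016–2026.

[6] S. Dasgupta, D. Hsu, S. Poulis, and X. Zhu. 2019. Teaching a Black-Box Learner. In *ICML*, 1547–1555.

[7] R. Devidze, F. Mansouri, L. Haug, Y. Chen, and A. Singla. 2020. Understanding the Power and Limitations of Teaching with Imperfect Knowledge. In *IJCAI*. arXiv:2003.09712.

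[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. 2006. Calibrating Noise to Sensitivity in Private Data Analysis. In *TCC*.

[9] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. 2010. Differential Privacy under Continual Observation. In *STOC*.

[10] R. Ghuge, A. Gupta, and V. Nagarajan. 2021. The Power of Adaptivity for Stochastic Submodular Cover. In *ICML*. arXiv:2106.16115.

[11] W. H. Kautz and R. C. Singleton. 1964. Nonrandom Binary Superimposed Codes. *IEEE Transactions on Information Theory* 10, 4, 363–377.

[12] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. 2013. Fast Greedy Algorithms in MapReduce and Streaming. In *SPAA*.

[13] A. Singla, I. Bogunovic, G. Bartók, A. Karbasi, and A. Krause. 2014. Near-Optimally Teaching the Crowd to Classify. In *ICML*, 154–162.

[14] R. Yang, Y. Xue, and C. P. Gomes. 2018. Pedagogical Value-Aligned Crowdsourcing: Inspiring the Wisdom of Crowds via Interactive Teaching. In *AAMAS*.
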